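# On the amount of dependence needed in multivariate associated kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multivariate associated kernels are usually products of univariate ones, and the Sarmanov construction has been proposed to give them a correlation structure. How much dependence a kernel needs does not seem to have been studied. In this paper, the best maximal risk of Sarmanov kernels with $N$ terms is determined up to constants, for every $N$ and every convex body as support. It depends on the support through one integer $m$, the largest number of coordinates needed in the linear inequalities that define it. For smoothness two in dimension $d$, the best mean integrated squared error is of order $n^{-4/(d+4)}+(nN^{m-1})^{-6/(d+m+4)}$. No kernel with the same bound on Pearson's contingency does better, whereas a mixture of $N$ product kernels only replaces $n$ by $nN$ in the second term. In particular, on a simplex or a ball, product kernels attain the classical rate if and only if $d\le4$. Other smoothness levels and $L^p$ losses are covered. Finally, the correlation of the bivariate beta-Sarmanov kernel is shown to be asymptotically negligible.

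## 1. Introduction

An associated kernel is a probability density function (pdf) whose shape changes with the target point. It gives nonnegative density estimates that respect a bounded support; the beta kernel of Chen (1999) is the standard example. In several dimensions, Bouezmarni and Rombouts (2010) used products of univariate kernels, also called multiple kernels. Kokonendji and Somé (2015) introduced associated kernels with a full bandwidth matrix. They built a correlated beta kernel by the method of Sarmanov (1966) and Lee (1996), and suggested this method for any dimension. Their simulations favoured the correlated kernel, while those of Somé and Kokonendji (2016) for regression showed no effect of correlation. For classical kernels and smooth densities on $\mathbb R^d$, the form of the bandwidth matrix affects the constant of the mean integrated squared error (MISE) and not its rate; see Wand and Jones (1993).

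Minimax results are available for particular associated kernels: see Bertin and Klutchnikoff (2011) for the beta kernel, Bertin et al. (2023) for the Dirichlet kernel and Ouimet (2026) for the gamma kernel. Bertin and Klutchnikoff (2026) showed that, at the tip of an exponential cusp, local polynomial estimators of bounded degree need anisotropic bandwidths. Vandermeulen and Ledent (2021) studied estimators of low rank, where the constraint is on the whole estimate and not on the kernel. We know of no lower bound relating the risk to the dependence structure of the kernel.

The main goal of this work is to answer the following question. *How many Sarmanov terms does an associated kernel need in order to reach the optimal rate, when its margins and mixing functions can be chosen freely at each target?* We find the exact order of the risk as a function of the sample size and of the number of terms, on every convex body. The reason why dependence matters is geometric. Close to the boundary, a nonnegative kernel with small bias must put most of its mass in a thin slab. If the slab is oblique to the axes, a kernel with nearly independent components can occupy only a small part of it, and the variance increases.

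The paper is organized as follows. Section 2 defines the classes of kernels, states the main theorem, proves the lower bounds and constructs the optimal kernels. Section 3 deals with the bivariate beta-Sarmanov kernel, and Section 4 with some usual supports. Section 5 contains final remarks. The risk calculations for the upper bounds are in the appendix of Section 6.

## 2. Associated kernels with limited dependence

Let $X_1,\dots,X_n$ be independent with pdf $f$ on a known compact convex set $T\subset\mathbb R^d$ with nonempty interior, $d\ge2$. We consider
$$\widehat f_n(x)=\frac1n\sum_{i=1}^nK_x(X_i),\qquad x\in T,$$
where each $K_x$ is a pdf on $\mathbb R^d$ and $(x,t)\mapsto K_x(t)$ is Borel. The kernel may depend on $n$, but not on the data, and it may put mass outside $T$. This includes every associated kernel $K_{x,\mathbf H}$ with a deterministic bandwidth matrix, global or local.

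Fix $s\in(1,2]$ and $L>0$. Let $\mathscr F$ be the set of pdfs $f\in\mathscr C^1(T)$ such that $\|\nabla f\|\le L$ and $\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|^{s-1}$. These pdfs are uniformly bounded. For $p\ge1$, put
$$R_{n,p}(K)=\sup_{f\in\mathscr F}\mathbb E\int_T|\widehat f_n(x)-f(x)|^p\,dx .$$
For a class $\mathcal C$ of pdfs, $R_{n,p}(\mathcal C)$ is the infimum of $R_{n,p}(K)$ over the kernels with $K_x\in\mathcal C$ for all $x$.

We write $|A|$ for Lebesgue measure and $K(A)=\int_AK$. Constants in $\lesssim$ and $\asymp$ depend only on $T,s,L,p$. After a translation, $T$ contains the ball of radius $r_0$ about the origin and is contained in that of radius $D$. The gauge $\gamma(y)=\inf\{\lambda>0:y\in\lambda T\}$ is convex and $(1/r_0)$-Lipschitz, and we put $\delta=1-\gamma$.

**Definition 2.1.** Let $N\ge1$ be an integer and $K$ a pdf on $\mathbb R^d$.

(i) $K$ is a *Sarmanov kernel of order $N$*, written $K\in\mathcal S_N$, if
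$$K(t)=\prod_{j=1}^dg_j(t_j)\Big\{1+\sum_{l=1}^{N-1}\prod_{j\in J_l}\varphi_{lj}(t_j)\Big\}.\tag{2.1}$$
Here the $g_j$ are pdfs, each $J_l$ has at least two elements, and the $\varphi_{lj}$ are bounded, possibly null, with $\int\varphi_{lj}g_j=0$. The margins of $K$ are then the $g_j$.

(ii) $K\in\mathcal M_N$ if $K$ is a mixture of at most $N$ product pdfs.

(iii) $K\in\mathcal P_N$ if
$$\kappa(K):=\max_j\int\frac{K(t)^2}{K_j(t_j)K_{-j}(t_{-j})}\,dt\le N,$$
where $K_j$ is the $j$th margin, $K_{-j}$ is the joint pdf of the other coordinates, and $0/0=0$.

Thus $\kappa-1$ is the largest Pearson mean square contingency between one coordinate and the others.

**Example 2.2.** For $N=1$, the three classes consist of the multiple kernels. The beta-Sarmanov kernel belongs to $\mathcal S_2$, and Lee's multivariate family to $\mathcal S_{2^d-d}$. A bivariate Gaussian kernel with correlation $\rho$ has $\kappa=1/(1-\rho^2)$.

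The next result follows from the classical expansion of the contingency; see Lancaster (1958).

**Proposition 2.3.** *One has $\mathcal S_N\subset\mathcal P_N$.*

**Proof.** Let $Z$ have the pdf (2.1) and fix $j$. Let $(\chi_i)$ be an orthonormal basis of the span of $1$ and the $\varphi_{lj}$ in $L^2(g_j)$. It has at most $N$ elements. For fixed $t_{-j}$, the ratio $K/(K_jK_{-j})$ lies in this span, with coefficients $\mathbb E\{\chi_i(Z_j)\mid Z_{-j}=t_{-j}\}$. The integral in (iii) is therefore $\sum_i\mathbb E[\mathbb E\{\chi_i(Z_j)\mid Z_{-j}\}^2]\le N$. ∎

**Definition 2.4.** The *obliquity* $m=m(T)\in\{1,\dots,d\}$ is the least integer such that $T$ is an intersection of closed half-spaces whose normals have at most $m$ nonzero coordinates.

For $0\le k\le d$, put
$$\theta_k=2+k+\frac{d-k}{s},\qquad\psi_k(u)=u^{-1/\theta_k},\qquad\varepsilon_n=\psi_0(n)=n^{-s/(2s+d)} .$$
The sequence $\varepsilon_n$ is the classical minimax rate. Put also $\bar p=2(2s+d)/\{d(s-1)\}$, which always exceeds $2$.

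**Theorem 2.5.** *Let $1\le p<\bar p$. There is $n_0$ such that, for all $n\ge n_0$ and all $N\ge1$,*
$$R_{n,p}(\mathcal S_N)\asymp R_{n,p}(\mathcal P_N)\asymp\varepsilon_n^p+\psi_m(nN^{m-1})^{p+1},$$
$$R_{n,p}(\mathcal M_N)\asymp\varepsilon_n^p+\psi_m(nN)^{p+1}.$$
*The lower bounds hold for every finite $p\ge1$.*

**Proof.** By Proposition 2.3, it suffices to prove lower bounds for $\mathcal P_N$ and $\mathcal M_N$, and upper bounds for $\mathcal S_N$ and $\mathcal M_N$. See Section 2.1 for the former, and Sections 2.2 and 6.1 for the latter. ∎

Taking $s=p=2$ answers our question for the MISE.

**Corollary 2.6.** *For $s=2$,*
$$R_{n,2}(\mathcal S_N)\asymp n^{-4/(d+4)}+(nN^{m-1})^{-6/(d+m+4)}.$$
*If $2m\le d+4$, multiple kernels attain the rate $n^{-4/(d+4)}$. Otherwise, put $\alpha=(2m-d-4)/\{3(d+4)\}$. This rate is then attained in $\mathcal S_N$ or $\mathcal P_N$ if and only if $N\gtrsim n^{\alpha/(m-1)}$, and in $\mathcal M_N$ if and only if $N\gtrsim n^\alpha$.*

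For kernels of bounded order, optimality can be decided without the restriction $p<\bar p$.

**Proposition 2.7.** *Fix $N\ge1$ and $p\in[1,\infty)$, and let $\mathcal C$ be $\mathcal S_N$, $\mathcal M_N$ or $\mathcal P_N$. Then $R_{n,p}(\mathcal C)=O(\varepsilon_n^p)$ if and only if $p\le(2s+d)/\{m(s-1)\}$.*

**Proof.** For larger $p$ one has $(p+1)/\theta_m<p/\theta_0$, and the lower bounds of Theorem 2.5 apply. For sufficiency, see Section 6.2. ∎

### 2.1. Lower bounds

The first lemma finds a substantial oblique part of the boundary.

**Lemma 2.8.** *There are a set $S$ of $m$ indices, a constant $c_0>0$ and a Borel cone $\Gamma$ of positive measure on which $\gamma$ is differentiable and $|\partial_j\gamma|\ge c_0\|\nabla\gamma\|$ for all $j\in S$.*

**Proof.** The gauge is differentiable almost everywhere. At such a point $y$, one has $\nabla\gamma(y)\cdot t\le\gamma(t)$ for all $t$, with equality at $t=y$. In particular $1/D\le\|\nabla\gamma(y)\|\le1/r_0$. Hence $\gamma(t)=\sup_y\nabla\gamma(y)\cdot t$, where $y$ ranges over any dense set of such points.

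If $\nabla\gamma$ had fewer than $m$ nonzero coordinates almost everywhere, this formula would contradict the minimality of $m$. So the stated inequalities hold on a set of positive measure for some $S$ and $c_0$. This set is a cone because $\nabla\gamma$ is homogeneous of degree zero. ∎

The second lemma limits the part of an oblique slab that a kernel can occupy.

**Lemma 2.9.** *Let $S$ be a set of $m$ indices and $W$ a Borel subset of an axis-parallel cube of side $4r$. Assume that, for $j\in S$, every line parallel to the $j$th axis meets $W$ in a set of diameter at most $\lambda$. If $K\in\mathcal P_N$, there is $A\subset W$ with*
$$K(W\setminus A)\le1/4,\qquad|A|\lesssim N^{m-1}\lambda^mr^{d-m}.$$
*If $K\in\mathcal M_N$, the same holds with $N$ in place of $N^{m-1}$.*

**Proof.** Let $K\in\mathcal P_N$. Cut $\mathbb R$ into half-open intervals of length $\lambda$. For $j\in S$, let $A_j$ be the union of those whose $K_j$-mass exceeds $q=1/(32d^2N)$. Then $|A_j|\le\lambda/q$.

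Put $E_j=\{t\in W:t_j\notin A_j\}$. Each section of $E_j$ parallel to the $j$th axis is covered by two intervals of $K_j$-mass at most $q$. Thus $\int_{E_j}K_jK_{-j}\le2q$, and the Cauchy–Schwarz inequality gives
$$K(E_j)\le(2qN)^{1/2}=1/(4d).$$
Take $A=W\setminus\bigcup_{j\in S}E_j$. Integrating first over one coordinate in $S$ gives $|A|\le\lambda(\lambda/q)^{m-1}(4r)^{d-m}$.

For a mixture, apply the case $N=1$ to each component and take the union of the resulting sets. ∎

**Proof of the lower bounds in Theorem 2.5.** Let $K$ be a kernel of the class considered. Put $n'=nN^{m-1}$ for $\mathcal P_N$ and $n'=nN$ for $\mathcal M_N$. Let $c_1\varepsilon_n\le\varepsilon\le\psi_d(n)$, where $c_1\in(0,1)$ is a small constant, and put
$$r=\varepsilon^{1/s},\qquad v=1/(n\varepsilon^2).\tag{2.2}$$
For large $n$, we have $|T|/n\le v\le|T|/4$.

*First step: test densities.* Let $f_0=1/|T|$ and $b_x(u)=\int_TK_xu-u(x)$. Consider the functions $u(t)=t_j$, $\varepsilon\cos\omega t_j$ and $\varepsilon\sin\omega t_j$, with $0\le\omega\le1/r$. Their gradients are bounded by $1$ and are $(s-1)$-Hölder with constant $2$. Hence $f_0+c(u-\int_Tuf_0)\in\mathscr F$ for a fixed $c>0$. Define
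$$\begin{aligned}G(x)={}&|b_x(1)|+\sum_j|b_x(t_j)|+\mathbb E_{f_0}|\widehat f_n(x)-\mathbb E_{f_0}\widehat f_n(x)|\\&+\sum_jr\int_0^{1/r}\big\{|b_x(\varepsilon\cos\omega t_j)|+|b_x(\varepsilon\sin\omega t_j)|\big\}\,d\omega .\end{aligned}$$
The bias at $f$ is $b_x(f)$. By linearity and the inequalities of Jensen and Minkowski,
$$\int_TG^p\lesssim R_{n,p}(K).\tag{2.3}$$

*Second step: concentration forces a stochastic error.* We claim that
$$A\subset T,\quad|A|\le v,\quad K_x(A)\ge1/2\quad\Longrightarrow\quad G(x)\ge c_2\varepsilon,\tag{2.4}$$
where $c_2>0$ depends only on $T$. Enlarge $A$ within $T$ so that $|A|=v$, and let $Y$ be the number of observations in $A$. Under $f_0$, the conditional mean $\mathbb E\{\widehat f_n(x)\mid Y\}$ is affine in $Y/n$, with slope
$$\frac{K_x(A)}v-\frac{K_x(T\setminus A)}{|T|-v}\ge\frac1{3v}.$$
The variable $Y$ is binomial with mean $\mu=nv/|T|\ge1$, variance at least $3\mu/4$ and fourth central moment at most $4\mu^2$. Hölder's inequality gives $\mathbb E|Y-\mu|\gtrsim\mu^{1/2}$. By Jensen's inequality, $G(x)\gtrsim(nv)^{-1/2}=\varepsilon$.

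*Third step: a small bias forces concentration.* Suppose that $G(x)\le\eta\varepsilon$, where $\eta<c_2$ is a small constant. Apply $b_x$ to $\varepsilon\{1-\cos\omega(t_j-x_j)\}$, which vanishes at $x$, and average over $\omega\in[0,1/r]$. This gives
$$\int_T\Big\{1-\frac{\sin((t_j-x_j)/r)}{(t_j-x_j)/r}\Big\}K_x(t)\,dt\le\eta .$$
The expression in braces is nonnegative, and at least $1/2$ when $|t_j-x_j|\ge2r$. Also $K_x(T)\ge1-\eta$. For $Q=x+[-2r,2r]^d$, we obtain
$$K_x(T\cap Q)\ge1-(2d+1)\eta\ge7/8 .$$

Take first $\varepsilon=c_1\varepsilon_n$. Then $|Q|\le v$ for small $c_1$, and (2.4) gives a contradiction. Thus $G>\eta\varepsilon$ on $T$, and (2.3) yields $R_{n,p}(K)\gtrsim\varepsilon_n^p$.

It remains to treat the case $\psi_m(n')\ge\varepsilon_n$, for which we take $\varepsilon=c_1\psi_m(n')$. Let $x\in\Gamma\cap T$ with $\delta(x)\le\varepsilon/D$. Since $\Gamma$ is a cone, these points form a set of volume $\gtrsim\varepsilon$. The affine function
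$$\ell(t)=\{1-\nabla\gamma(x)\cdot t\}/\|\nabla\gamma(x)\|$$
has bounded coefficients, is nonnegative on $T$ and satisfies $\ell(x)\le\varepsilon$. If $G(x)\le\eta\varepsilon$, then $\int_TK_x\ell=\ell(x)+b_x(\ell)\le2\varepsilon$. By Markov's inequality, $W=T\cap Q\cap\{\ell\le16\varepsilon\}$ has $K_x(W)\ge3/4$.

Lemma 2.9 applies with $\lambda=16\varepsilon/c_0$. It gives $A\subset T$ with $K_x(A)\ge1/2$ and
$$|A|/v\lesssim n'\varepsilon^{\theta_m}=c_1^{\theta_m}.$$
For small $c_1$, this again contradicts (2.4). Hence $G>\eta\varepsilon$ on a set of volume $\gtrsim\varepsilon$, and $R_{n,p}(K)\gtrsim\psi_m(n')^{p+1}$. ∎

### 2.2. Construction of optimal kernels

Our kernels are uniform on a staircase of small boxes that follows the boundary. Let $S$ be a set of $m$ indices, $i\in S$ and $S'=S\setminus\{i\}$. Take slopes $\sigma_j\in[-1,1]$ for $j\in S'$, reals $h,b>0$ and an integer $M\ge0$. Write $k_j=\lfloor z_j/h+1/2\rfloor$, and let $[\,\cdot\,]$ denote rounding towards zero. Define
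$$U=\Big\{z:\ |k_j|\le M\ (j\in S'),\quad k_i+\sum_{j\in S'}[\sigma_jk_j]=0,\quad|z_j|\le b\ (j\notin S)\Big\}.\tag{2.5}$$
Up to a null set, $U=-U$. It is a disjoint union of $(2M+1)^{m-1}$ boxes of volume $h^m(2b)^{d-m}$. Every $z\in U$ satisfies
$$\sum_{j\in S}|z_j|\le mh(2M+1),\qquad\Big|z_i+\sum_{j\in S'}\sigma_jz_j\Big|\le2mh.\tag{2.6}$$

The uniform pdf on $U$ thus belongs to $\mathcal M_{(2M+1)^{m-1}}$. Its Sarmanov order grows only linearly in $M$, because the terms of (2.1) may cancel. The argument is the evaluation–interpolation method for multiplying polynomials; see Bürgisser et al. (1997).

**Proposition 2.10.** *The uniform pdf on any translate of $U$ belongs to $\mathcal S_N$ for all $N\ge\max(1,8^dM)$.*

**Proof.** If $M=0$ or $m=1$, then $U$ is a box. Otherwise, let $g_j$ be the margins of the uniform pdf $K$ on $U$. They are step functions. On the set where $\prod g_j>0$, the integer $q=k_i+\sum_{S'}[\sigma_jk_j]$ satisfies $|q|\le q_0:=2(m-1)M$, and $K=\mathbf 1\{q=0\}/|U|$. Since Vandermonde matrices are invertible, there are reals $\lambda_l$ such that
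$$\mathbf 1\{q=0\}=\sum_{l=1}^{2q_0+1}\lambda_l\,l^{\,q}\qquad\text{for all integers }|q|\le q_0 .$$
Each $l^{\,q}$ factorizes over the coordinates in $S$. Hence $K/\prod g_j$ is a sum of at most $4mM$ products of $m$ bounded univariate functions.

Write each factor as its $g_j$-mean plus a centred function, and expand. The constant terms sum to $1$ because $\int K=1$. For each $j$, the terms whose only centred factor is in $z_j$ sum to zero, because the $j$th margin is $g_j$. This leaves the form (2.1), with order at most $4m2^mM\le8^dM$. ∎

The staircase will be centred slightly inside the support. The following lemma bounds the resulting error.

**Lemma 2.11.** *Let $x\in T$, $0<\varepsilon\le1/2$, $r=\varepsilon^{1/s}$ and $y=(1-\varepsilon)x$. Assume that $K_x$ has mean $y$, is supported in $T\cap(y+[-r,r]^d)$ and satisfies $\|K_x\|_\infty\lesssim n\varepsilon^2$. Then $\mathbb E|\widehat f_n(x)-f(x)|^p\lesssim\varepsilon^p$, uniformly over $\mathscr F$.*

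**Proof.** A Taylor expansion at $y$ bounds the bias by a multiple of $\|x-y\|+r^s\lesssim\varepsilon$. Since $\mathbb EK_x(X_1)^q\lesssim\|K_x\|_\infty^{q-1}$ for $q\ge1$, the variance is $\lesssim\varepsilon^2$. This settles $p\le2$. For $p>2$, use the inequality of Rosenthal (1970) for independent centred variables,
$$\mathbb E\Big|\sum\xi_i\Big|^p\lesssim\Big(\sum\mathbb E\xi_i^2\Big)^{p/2}+\sum\mathbb E|\xi_i|^p.$$
It bounds the $p$th central moment by a multiple of $\varepsilon^p+\varepsilon^{2p-2}\lesssim\varepsilon^p$. ∎

**Remark 2.12.** All our upper bounds come from Lemma 2.11 with $\varepsilon_n\le\varepsilon=o(1)$. This has two consequences.

(i) The definition of Kokonendji and Somé (2015) also requires $x$ to lie in the support of $K_x$. To ensure this, replace each coordinate of $Z\sim K_x$, independently with probability $1/n$, by a uniform variable on $[-D,D]$. This operation acts factor by factor and preserves $\mathcal S_N$ and $\mathcal M_N$. It changes the bias by $O(1/n)$ and multiplies $\|K_x\|_\infty$ by at most a constant. The mean still tends to $x$ and the covariance to zero. So the results hold for associated kernels in the strict sense.

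(ii) Linear correlation could not replace $\kappa$ in the theorem. Mix $K_x$, with weight $\varepsilon$, with the Gaussian pdf of mean $y$ and covariance $(d+1)\mathbf I-(1-\varepsilon)\varepsilon^{-1}\operatorname{Cov}(K_x)\succeq\mathbf I$. The error remains of order $\varepsilon$, and the new kernel has the scalar covariance $(d+1)\varepsilon\mathbf I$.

## 3. Bivariate beta-Sarmanov kernel

On the unit square $m=1$, so that $N$ disappears from the rate for $\mathcal S_N$. For the kernel of Kokonendji and Somé (2015), correlation does not even affect the leading constant. This kernel is
$$BS_{x,\mathbf H}(t)=g_1(t_1)g_2(t_2)\{1+\rho\,\xi_1(t_1)\xi_2(t_2)\},\qquad\rho=h_{12}/(h_{11}h_{22})^{1/2}.$$
Here $g_j$ is the beta pdf with parameters $1+x_j/h_{jj}$ and $1+(1-x_j)/h_{jj}$, and $\xi_j$ is the variable $t_j$ standardized under $g_j$. Denote the estimator by $\widehat f_{n,\rho}$.

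**Proposition 3.1.** *If $BS_{x,\mathbf H}\ge0$ for all $x\in[0,1]^2$, then $|\rho|\le\prod_jh_{jj}/(1+h_{jj})$. Moreover, for every bounded pdf $f$ and every $x$,*
$$\mathbb E\{\widehat f_{n,\rho}(x)-\widehat f_{n,0}(x)\}^2\le(h_{11}h_{22})^2\|f\|_\infty^2+n^{-1}h_{11}h_{22}\|f\|_\infty .$$

**Proof.** Write $h=h_{jj}$. For $x_j=0$,
$$\xi_j(1)=\{(1+h)(1+3h)\}^{1/2}/h\ge(1+h)/h,$$
and for $x_j=1$ the value $\xi_j(0)$ is its opposite. Nonnegativity at the corner targets gives the first claim.

For $0<x_j<1$, the mode of $g_j$ is $x_j$, and $g_j(t)/g_j(x_j)\ge\min\{t/x_j,(1-t)/(1-x_j)\}^{1/h}$. Integration gives $\|g_j\|_\infty\le(1+h)/h$, which also holds at the endpoints.

The difference of the estimators is $\rho$ times the sample mean of $(g_1g_2\xi_1\xi_2)(X_i)$. This variable has mean at most $\|f\|_\infty$ in absolute value, and second moment at most $\|f\|_\infty\|g_1\|_\infty\|g_2\|_\infty$. The second claim follows. ∎

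With the usual bandwidths $h_{jj}\asymp n^{-1/3}$, the bound is $O(n^{-4/3})$, against a MISE of order $n^{-2/3}$. For given $h_{11}$ and $h_{22}$ of this order, the full and diagonal matrices therefore have asymptotically equivalent MISE.

## 4. Illustrations on usual supports

We take $s=2$. For a polytope, $m$ is the largest number of nonzero coordinates of a facet normal. Thus $m=d$ for the simplex $\{t_j\ge0,\ \sum t_j\le1\}$. Also $m=d$ for a ball. Table 4.1 follows from Corollary 2.6.

| Support | Best MISE of multiple kernels | Optimal MISE | Sarmanov order needed | Mixture components needed |
|---|---|---|---|---|
| Box, any $d$ | $n^{-4/(d+4)}$ | $n^{-4/(d+4)}$ | $1$ | $1$ |
| Any convex body, $d\le4$ | $n^{-4/(d+4)}$ | $n^{-4/(d+4)}$ | $1$ | $1$ |
| Simplex or ball, $d=5$ | $n^{-3/7}$ | $n^{-4/9}$ | $n^{1/108}$ | $n^{1/27}$ |
| Simplex or ball, $d=10$ | $n^{-1/4}$ | $n^{-2/7}$ | $n^{1/63}$ | $n^{1/7}$ |

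*Table 4.1: Orders of the maximal MISE and of the dependence needed for the optimal rate.*

Bertin et al. (2023, Proposition 1) showed that the Dirichlet kernel attains the MISE rate $n^{-4/(d+4)}$ on the simplex in every dimension. For $d\ge5$, it therefore beats every Sarmanov kernel of bounded order by a power of $n$.

The obliquity depends on the coordinates. Cumulative sums map the simplex onto $\{0\le t_1\le\dots\le t_d\le1\}$, for which $m=2$. Hence, for compositional data, suitable multiple kernels attain the optimal MISE rate in every dimension when applied to cumulative proportions. On the proportions themselves, they do so only for $d\le4$.

Dependence also matters in the bivariate case, under stronger losses. On the triangular support of the Dirichlet pdf, or on a disc,
$$R_{n,p}(\mathcal S_N)\asymp n^{-p/3}+(nN)^{-(p+1)/4},\qquad1\le p<6 .$$
One term is enough for $p\le3$. For $3<p<6$, the necessary and sufficient order is $n^{(p-3)/\{3(p+1)\}}$.

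## 5. Summary and final remarks

We have determined how the best risk of an associated kernel depends on its amount of dependence. At the level of maximal rates, the need for a correlation structure comes from the orientation of the boundary. Near an oblique boundary, $N$ Sarmanov terms act as a multiplication of the sample size by $N^{m-1}$. This is optimal among all kernels with $\kappa\le N$. A bounded number of terms never improves on the rate of multiple kernels.

The results concern deterministic nonnegative kernels. They do not cover data-driven bandwidths or division by the random total mass of the estimate. The constants have not been optimized and the exponents of Table 4.1 are small, so no claim is made for moderate samples. For $p\ge\bar p$, intersections of several oblique faces may contribute to the risk, and its exact order is left open.

## 6. Appendix

For a set $S$ of $m$ indices, let $\gamma_S(y)$ be the maximum of $\nu\cdot y$ over the vectors $\nu$ supported in $S$ such that $\nu\cdot t\le1$ on $T$. It is the gauge of the projection of $T$ on $\mathbb R^S$, evaluated at $y_S$. By Definition 2.4, $\gamma=\max_S\gamma_S$.

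Let $S(y)$ be the first maximizing set in some fixed order. If $\gamma$ is differentiable at $y$, then $\nabla\gamma(y)$ is supported in $S(y)$, because the maximizing $\nu$ is a subgradient of $\gamma$. For $y\in T$, put
$$a_j(y)=\max\{a:y\pm ae_j\in T\},$$
where $e_1,\dots,e_d$ is the canonical basis. By convexity, $T$ contains the cross-polytope with vertices $y\pm a_j(y)e_j$. All the choices made below are Borel in $x$.

### 6.1. Upper bounds in Theorem 2.5

Put $\beta(y)=r_0^{-1}\min_{j\notin S(y)}a_j(y)$, with $\beta=\infty$ if $m=d$. The Lipschitz bound on $\gamma$ gives $\beta\ge\delta$. Put also
$$\Delta_w(y)=\sum_j\{\gamma(y+we_j)+\gamma(y-we_j)-2\gamma(y)\}.$$
Call $y\in T$ *$w$-flat* if $\gamma$ is differentiable at $y$ and $2\Delta_w(y)\le\delta(y)$. At such a point, the convex function $z\mapsto\gamma(y+z)-\gamma(y)-\nabla\gamma(y)\cdot z$ is nonnegative, and hence at most $\Delta_w(y)$ at each $z=\pm we_j$. Therefore
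$$\|z\|_1\le w,\quad|\nabla\gamma(y)\cdot z|\le\delta(y)/2\quad\Longrightarrow\quad y+z\in T.\tag{6.1}$$

**Lemma 6.1.** *Within $T$, one has $|\{\delta\le u_1\}|\lesssim u_1$ and $|\{\delta\le u_1,\ \beta\le u_2\}|\lesssim u_1u_2$. The points that are not $w$-flat have volume $\lesssim w^2$.*

**Proof.** The first bound follows from homogeneity. For the second, fix $S$ and $j\notin S$. On each line parallel to $e_j$, the set $\{a_j\le r_0u_2\}$ has length at most $2r_0u_2$. The condition $1-u_1\le\gamma_S\le1$ does not involve $y_j$, and defines a set of measure $\lesssim u_1$ in $\mathbb R^S$. Apply Fubini's theorem and sum over $S$ and $j$.

For the last bound, note that a convex Lipschitz function $g$ on $\mathbb R$ satisfies
$$\int\{g(u+w)+g(u-w)-2g(u)\}\,du=w^2\{g'(+\infty)-g'(-\infty)\}.$$
Hence $\int_T\Delta_w\lesssim w^2$. By convexity, $\Delta_w(y)/w$ is nondecreasing in $w$. So $\Delta_w(\lambda y)=\lambda\Delta_{w/\lambda}(y)$ is nonincreasing in $\lambda>0$.

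Use polar coordinates $y=\lambda\zeta$, with $\zeta\in\partial T$ and $dy=\lambda^{d-1}d\lambda\,\mu(d\zeta)$. We may assume that $w$ is small. Then $2\Delta_w\le4dw/r_0\le\delta$ whenever $\lambda\le1/2$. For $\lambda>1/2$, the inequality $2\Delta_w>\delta$ implies $1-\lambda<2\Delta_w(\zeta/2)$. The volume in question is thus at most
$$2\int\Delta_w(\zeta/2)\,\mu(d\zeta)\lesssim\int_{T/2}\Delta_w\lesssim w^2.\qquad∎$$

We first treat $\mathcal S_N$. Put $n'=nN^{m-1}$, $\varepsilon'=\psi_m(n')$ and $R^*=\varepsilon_n^p+\varepsilon'^{\,p+1}$.

*First step: the kernel at a given level.* For $\varepsilon_n\le\varepsilon\le\psi_d(n)$, define $r$ and $v$ by (2.2), so that $\varepsilon^d\le v\le r^d$. Put
$$w=\min\{r,(v/\varepsilon)^{1/(d-1)}\}.$$
Then $\varepsilon\le w\le r$ and $w^d\ge v$. Moreover, $w=r$ exactly when $\varepsilon\le\psi_1(n)$.

Let $y=(1-\varepsilon)x$, so that $\delta=\delta(y)\ge\varepsilon$, and suppose that $y$ is $w$-flat. Write $\nu=\nabla\gamma(y)$, $\delta'=\min(\delta,w)$ and $\beta'=\min\{\beta(y),r\}$. In (2.5), take $S=S(y)$, the first index $i$ maximizing $|\nu_i|$, and
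$$\sigma_j=\nu_j/\nu_i,\qquad h=c\delta',\qquad b=c\beta',\qquad M=\lfloor8^{-d}\min(N,w/\delta')\rfloor,$$
where $c$ is a small constant. Then
$$8^{-d}\min(N,w/\delta')\le2M+1\le\min(N,w/\delta').$$

For $z\in U$, write $z=z_S+z_{S^c}$. By (2.6) and (6.1), $y+2z_S\in T$. The point $y+2z_{S^c}$ lies in the cross-polytope described above. Their midpoint $y+z$ is therefore in $T$. Also $U\subset[-r,r]^d$ and
$$|U|\gtrsim V(y):=\delta'\min(N\delta',w)^{m-1}\beta'^{\,d-m}.$$
The uniform pdf on $y+U$ belongs to $\mathcal S_N$ by Proposition 2.10. It satisfies the assumptions of Lemma 2.11 if $V(y)\ge v$.

*Second step: the choice of the level.* Let $B_\varepsilon$ be the set of $y\in(1-\varepsilon)T$ that are not $w$-flat or have $V(y)<v$. Consider the levels $\varepsilon=2^k\varepsilon_n<\psi_d(n)$, $k\ge0$. At $x$, use the smallest level for which $(1-\varepsilon)x\notin B_\varepsilon$. If there is none, take $\varepsilon=\psi_d(n)$ and the uniform pdf on a cube of side $c\varepsilon$ centred at $(1-\varepsilon)x$. Lemma 2.11 applies to this pdf too. A point that does not use the first level has failed at the preceding one, so
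$$R_{n,p}(K)\lesssim\varepsilon_n^p+\sum_\varepsilon\varepsilon^p|B_\varepsilon| .$$

*Third step: summation.* Call a quantity *negligible* if it is $\lesssim n^{-\tau}R^*$ for some fixed $\tau>0$. A sum of $O(\log^3n)$ uniformly negligible terms is $\lesssim R^*$. The assumption $p<\bar p$ is equivalent to $(p+2)/\theta_d>p/\theta_0$. Since $d\ge2$, it implies $(p+1)/\theta_1>p/\theta_0$. Hence
$$\psi_d(n)^{p+2},\qquad\psi_1(n)^{p+1},\qquad\varepsilon_n^{p+1/s},\qquad rR^*$$
are all negligible. We split $B_\varepsilon$ into four parts, and use repeatedly that a power of $\varepsilon$ is maximal at an endpoint of any interval.

(a) *Points that are not $w$-flat or have $\beta<w$.* By Lemma 6.1 and $\delta\le\beta$, their volume is $\lesssim w^2$. The function $\varepsilon^pw^2$ increases up to $\psi_1(n)$, where it equals $\psi_1(n)^{p+2/s}\le\psi_1(n)^{p+1}$. It is then a power function up to $\psi_d(n)$, where it equals $\psi_d(n)^{p+2}$. So it is negligible.

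The other points of $B_\varepsilon$ have $\beta'\ge w$ and $V<v\le w^d$. Hence they satisfy $\varepsilon\le\delta=\delta'<w$.

(b) *Points with $N\delta\ge w$.* Here $\varepsilon w^{d-1}\le\delta w^{d-1}<v$. This forces $w=r$, $\varepsilon\le\psi_1(n)$ and $\delta<vr^{1-d}$. The contribution is $\lesssim\varepsilon^pvr^{1-d}$. This power function equals $\varepsilon_n^{p+1/s}$ at $\varepsilon_n$ and $\psi_1(n)^{p+1}$ at $\psi_1(n)$, so it is negligible.

The remaining points have $N\delta<w$, and therefore
$$\delta^m\beta'^{\,d-m}<v':=1/(n'\varepsilon^2).\tag{6.2}$$

(c) *Points with $\beta'=r$.* Since $\delta\ge\varepsilon$, (6.2) requires $\varepsilon\le\varepsilon'$. The contribution is at most a multiple of
$$P(\varepsilon):=\varepsilon^p(v'/r^{d-m})^{1/m}.$$
This is a power function whose exponent does not depend on $n$ or $N$. It satisfies $P(\varepsilon_n)\le\varepsilon_n^{p+1/s}$ and $P(\varepsilon')=\varepsilon'^{\,p+1}$. If the exponent is positive, the sum over the levels is geometric and is $\lesssim\varepsilon'^{\,p+1}$. Otherwise every term is negligible. In both cases the sum is $\lesssim R^*$.

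(d) *Points with $\beta<r$.* This case requires $m<d$. Divide these points into $O(\log^2n)$ classes $u_1\le\delta<2u_1$, $u_2\le\beta<2u_2$, with $u_1,u_2\in\{\varepsilon,2\varepsilon,4\varepsilon,\dots\}$. A nonempty class has volume $\lesssim u_1u_2$ and satisfies
$$\varepsilon\le u_1\le u_2\le r,\qquad u_1^mu_2^{d-m}<v'.\tag{6.3}$$
It suffices to show that (6.3) makes $\varepsilon^pu_1u_2$ negligible.

If $2m\le d$, then $(u_1u_2)^{d/2}<v'\le w^d$, and the bound of (a) applies. If $2m>d$, replace $(u_1,u_2)$ by $(u_1/\lambda,\lambda u_2)$, increasing $\lambda$ from $1$ until $u_1=\varepsilon$ or $u_2=r$. This preserves (6.3) and the product $u_1u_2$. Three cases remain.

- If $u_2=r$, then $\varepsilon\le\varepsilon'$ and $\varepsilon^pu_1u_2\le rP(\varepsilon)\lesssim rR^*$.
- If $u_1=\varepsilon\le\varepsilon'$, then $\varepsilon^pu_1u_2\le r\varepsilon'^{\,p+1}\le rR^*$.
- If $u_1=\varepsilon>\varepsilon'$, then (6.3) gives $\varepsilon<\psi_d(n')$ and $\varepsilon^pu_1u_2\le\varepsilon^{p+1}(v'/\varepsilon^m)^{1/(d-m)}$. This power function equals $\varepsilon'^{\,p+1+1/s}$ at $\varepsilon'$ and $\psi_d(n')^{p+2}\le\psi_d(n)^{p+2}$ at $\psi_d(n')$. Both values are negligible.

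This proves $R_{n,p}(\mathcal S_N)\lesssim R^*$.

For $\mathcal M_N$ and $m\ge2$, repeat the construction with the real number $N^{1/(m-1)}$ in place of $N$. Then $U$ consists of at most $N$ boxes, and $n'=nN$. For $m=1$, the bound for $\mathcal S_1\subset\mathcal M_N$ is already of order $\varepsilon_n^p$. ∎

### 6.2. Sufficiency in Proposition 2.7

Put $s'=s/(s-1)$. By Hölder's inequality, it suffices to treat multiple kernels and $p=s'\theta_0/m$.

The function $a_j$ is concave and $a_j(0)\ge r_0$. Hence, for $\varepsilon\le1/2$ and $r=\varepsilon^{1/s}$, the box with centre $(1-\varepsilon)x$ and half-sides $c\min\{r,a_j(x)+\varepsilon\}$ lies in $T$. Moreover, $a_j=\min_{S\ni j}a_j^S$, where $a_j^S$ is the analogue of $a_j$ for the cylinder $\{\gamma_S\le1\}$ and depends only on $x_S$.

Given $x$, choose successively an index $j_i$ minimizing $a_j(x)$ outside $S_1\cup\dots\cup S_{i-1}$, and a set $S_i\ni j_i$ such that $\alpha_i:=a_{j_i}(x)=a_{j_i}^{S_i}(x)$. Stop when all indices are covered. There are finitely many possible patterns $(j_i,S_i)_{i\le k}$. Each index $j$ first covered by $S_i$ has $a_j(x)\ge\alpha_i$. So the volume of the box is at least a multiple of
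$$r^d\prod_{i\le k}\min\{1,(\alpha_i+\varepsilon)/r\}^m .$$
This expression lies between $r^d(\varepsilon/r)^{dm}$ and $r^d$. By continuity, there is a least $\varepsilon(x)\ge\varepsilon_n$ at which it equals $1/(n\varepsilon^2)$, and $\varepsilon(x)\to0$ uniformly. For the uniform pdf on the corresponding box, Lemma 2.11 bounds the risk by a multiple of $\int_T\varepsilon(x)^p\,dx$.

Classify the points $x$ by their pattern, by the set $I=\{i:\alpha_i+\varepsilon<r\}$, and by the integers $l_i\ge0$ such that $2^{l_i}\le1+\alpha_i/\varepsilon<2^{l_i+1}$ for $i\in I$. Here $\varepsilon=\varepsilon(x)$. Put $l=\sum_{i\in I}l_i$. Raising the defining equation of $\varepsilon(x)$ to the power $s'/m$ gives
$$\varepsilon^{p+|I|}\,2^{s'l}\asymp\varepsilon_n^p .$$
In particular, $\varepsilon$ is constant on a class up to a bounded factor.

The function $a_{j_i}^{S_i}$ does not depend on $x_{j_{i'}}$ for $i'>i$. Integrating over the coordinates $x_{j_i}$, $i\in I$, in decreasing order of $i$ shows that the class has volume $\lesssim2^l\varepsilon^{|I|}$. Its contribution to the integral is therefore $\lesssim\varepsilon_n^p2^{-(s'-1)l}$. Since $s'>1$, the sum over the classes is $\lesssim\varepsilon_n^p$. ∎
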